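# Delay-Constrained Shortest Paths with Equal Rates: Upper and Lower Bounds in the Number of Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** Delay-constrained routing is polynomially solvable when all arcs of the path receive the same rate and all reservation costs are identical. The known algorithm runs Bellman-Ford once for each of the $K$ distinct capacities, and so takes $O(Knm)$ time on $n$ nodes and $m$ arcs. In a loaded network $K$ is close to $m$. We show that this case can be solved exactly and deterministically in $O(mn^2\log^4 n)$ time, whatever $K$ is. On dense graphs this lowers the worst-case bound from $O(n^5)$ to $O(n^4\log^4 n)$. We then consider dynamic programs, modeled as randomized $(\min,+)$ circuits, that compute the least delay attainable within a cost budget. For every fixed integer $\nu\ge1$, they need $\Omega(nm\min\{K,n\})$ operations on some graphs with $m=\Theta(n^{1+1/\nu})$. This bound is unconditional, and it is attained up to a factor $O(\log^3 n)$. At every density $m=\Theta(n^\alpha)$, $1\le\alpha\le2$, they need $\Omega(nm\min\{K,\sqrt m\})$ operations. For unrestricted algorithms, a polynomial improvement of $O(Knm)$ with $K\le\sqrt m$ would give a polynomial improvement over exhaustive search for Minimum-Weight 5-Clique.

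**Keywords** Delay-constrained Routing · Equal Rate Allocation · Hop-bounded Shortest Paths · Dynamic Programming · Lower Bounds

**Mathematics Subject Classification** 90C35 · 90C39 · 68Q17 · 68Q25

## 1 Introduction

To guarantee a worst-case delay to a flow, a network operator has to decide both where to route it and how much capacity to reserve for it. Frangioni, Galli and Scutellà [1] formulate the resulting $\mathcal{NP}$-hard problem as a mixed-integer Second-Order Cone program, and a solver-free decomposition approach has recently been given in [2]. The problem becomes polynomial under Equal Rate Allocation (ERA) with identical reservation costs. The algorithm for this case goes back to Ma and Steenkiste [3] and Orda [4], and it is the central heuristic of the three-pronged approach of [1].

That algorithm performs one Bellman-Ford computation for each distinct residual capacity. With $K$ capacities it takes $O(Knm)\le O(nm^2)$ time, and we know of no better bound. The factor $K$ is small in an empty network, but close to $m$ once other flows have been routed. On the largest instance of [1], loading the network raises the average running time of the heuristic from about 0.01 seconds to about 8. It is therefore natural to ask whether each new capacity value really requires a new Bellman-Ford computation.

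The hop count and the capacity have so far been studied separately. For hop-bounded shortest paths, Guérin and Orda [5] prove that Bellman-Ford is optimal among path-comparison algorithms, and Kociumaka and Polak [6] obtain matching conditional lower bounds. Vassilevska Williams, Xi, Xu and Zwick [7] build an oracle for all hop bounds with $\tilde O(mn)$ preprocessing time. It is static, and rebuilding it for each capacity saves nothing. Scanning the capacities in decreasing order amounts to inserting arcs. For shortest paths under insertions, without hop bounds, Saha, Vassilevska Williams, Xu and Ye [8] prove a conditional $m^{2-o(1)}$ lower bound.

In this paper we show that the cost of additional capacities stops growing at about $K=n$. We first maintain the $s$-$t$ distances for all hop bounds in $\tilde O(n^2)$ time per inserted arc. This gives an $O(mn^2\log^4n)$ algorithm, which improves on $O(Knm)$ when $K\gg n\log^4 n$. We then show that, for dynamic programs in a precise sense, the first $n$ capacities do cost one Bellman-Ford computation each. The proof is unconditional, and applies at the densities $m=\Theta(n^{1+1/\nu})$, which range from dense to almost sparse graphs. A second construction covers all densities for $K\le\sqrt m$, and also yields a reduction that applies to unrestricted algorithms.

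## 2 The Equal Rate Routing Problem

Let $G=(N,A)$ be a simple directed graph with $n$ nodes, $m$ arcs, an origin $s$ and a destination $t\ne s$. Each arc $a$ has a capacity $c_a>0$ and a fixed delay, or *length*, $\ell_a\ge0$. The length collects all delay terms that do not depend on the reserved rate, and is denoted by $l'_{ij}$ in [1]. The flow has burst $\sigma\ge0$, rate $\rho>0$, packet size $L>0$ and deadline $\delta$. For a path $P$, let $|P|$ be its number of arcs, $\ell(P)$ its length and $c(P)$ its smallest capacity. The problem, called EC-ERA-SFSP-DCR in [1] and EC-ERA here, is

$$\min\Big\{\,r|P| \;:\; P \text{ an } s\text{-}t \text{ path},\ \ \rho\le r\le c(P),\ \ \frac{\sigma+L|P|}{r}+\ell(P)\le\delta\,\Big\}. \tag{1}$$

Its optimal value is at most $z$ if and only if $D_z(\ell)\le\delta$, where

$$D_z(\ell):=\min\Big\{\,\frac{\sigma+L|P|}{r}+\ell(P)\;:\; P \text{ an } s\text{-}t \text{ path},\ \ \rho\le r\le c(P),\ \ r|P|\le z\,\Big\}$$

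is the least delay attainable with budget $z$. In the upper bounds, arithmetic operations and comparisons take unit time.

### 2.1 Hop-Bounded Distances

Discard the arcs with $c_a<\rho$, and number the others $a_1,\dots,a_m$ so that their capacities satisfy $c_1\ge\dots\ge c_m$. Let $G_\tau:=(N,\{a_1,\dots,a_\tau\})$. Let $d_\tau(u,v;h)$ be the least length of a $u$-$v$ walk of $G_\tau$ with at most $h$ arcs, or $+\infty$ if there is none. For $1\le\tau\le m$ and $1\le h<n$, call $(\tau,h)$ *admissible* if $d_\tau(s,t;h)<\delta$ and

$$r(\tau,h):=\max\Big\{\rho,\ \frac{\sigma+Lh}{\delta-d_\tau(s,t;h)}\Big\}\le c_\tau .$$

The following is the observation behind the algorithms of [1, 3, 4].

**Proposition 2.1** *The optimal value of (1) is the minimum of $h\,r(\tau,h)$ over the admissible pairs. Moreover,*

$$D_z(\ell)=\min\Big\{d_\tau(s,t;h)+\frac{\sigma+Lh}{\min\{c_\tau,z/h\}}\;:\;1\le\tau\le m,\ \ 1\le h\le\min\{n-1,z/\rho\}\Big\}. \tag{2}$$

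*Proof* A path attaining $d_\tau(s,t;h)$ has capacity at least $c_\tau$ and at most $h$ arcs. It can be given the rate that appears in either formula, and its cost and delay are then no larger than the formula states. Conversely, given a feasible $(P,r)$, let $\tau$ be the largest index of an arc of $P$, and let $h:=|P|$. Then $d_\tau(s,t;h)\le\ell(P)$ and $r\le c_\tau$, so the pair $(\tau,h)$ is at least as good as $(P,r)$. □

Only the last index $\tau$ of each capacity value is needed, which gives the $O(Knm)$ bound. Once the best pair is known, one more Bellman-Ford computation recovers the path.

### 2.2 Dynamic Programs

We use the standard model of pure dynamic programming [9]. Fix $G$, the capacities, $\sigma$, $L$, $\rho$ and $z$. A *circuit* starts from the variables $\ell_a$ and from constants in $\mathbb R\cup\{+\infty\}$. Each *gate* takes the minimum or the sum of two earlier values.

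A *randomized circuit for $D_z$* is a probability distribution over circuits $\Phi$ with two properties:

1. each of the circuits satisfies $\Phi(\ell)\ge D_z(\ell)$ for all $\ell\ge0$;
2. for each fixed $\ell\ge0$, equality holds with probability at least $1/2$.

Its number of gates is the largest one among these circuits. By (2), repeated Bellman-Ford gives a circuit for $D_z$ with $O(Knm)$ gates. The model excludes subtraction, as well as any dependence of the sequence of operations on the lengths.

## 3 The Case of Many Capacities

We now compute $d_\tau(s,t;h)$ for all $\tau$ and $h$ by inserting the arcs one at a time. Paths with $k$ arcs can be hit by about $n/k$ nodes [10], and hierarchies of such node sets are used for static hop-bounded distances in [7]. Here we store, at each scale $k$, only the distances between these nodes for hop bounds $O(k)$. Updating them takes about $(n/k)^2k^2=n^2$ operations, independently of $k$.

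### 3.1 Hub Sets

A $u$-$v$ walk of $G_\tau$ with $h$ arcs is *efficient* if its length is $d_\tau(u,v;h)$ and $d_\tau(u,v;h)<d_\tau(u,v;h-1)$. When this inequality holds, every walk attaining $d_\tau(u,v;h)$ has exactly $h$ arcs and is efficient.

Since lengths are nonnegative, efficient walks are simple paths. Their subpaths are efficient too, as otherwise the whole path could be improved in length or in number of arcs. Two efficient paths are *equivalent* if they have the same ends and the same number of arcs, and hence the same length. Replacing a subpath of an efficient path by an equivalent one yields an equivalent efficient path.

A set $U\subseteq N$ is a *$k$-hub set* if, for every $\tau$, every efficient path of $G_\tau$ with $k$ arcs is equivalent to one that contains a node of $U$. Supersets of $k$-hub sets are $k$-hub sets.

Let $k_i:=3^i$, and let $I\ge 0$ be the least index with $k_{I+1}\ge n-1$. A *hierarchy of height* $j\le I$ is a chain

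$$N=U_0\supseteq U_1\supseteq\dots\supseteq U_j\supseteq\{s,t\}$$

in which each $U_i$ is a $k_i$-hub set of size $O(n\log n/k_i)$. Its tables are

$$T_i^\tau:=\big(d_\tau(u,v;h)\;:\;u,v\in U_i,\ \ 0\le h\le k_{i+1}\big).$$

The tables $T_i^0$ are trivial, and the tables $T_I^\tau$ contain all values needed in Proposition 2.1.

### 3.2 Inserting an Arc

The ends of a new arc need not belong to the hub sets. Their distances to the hubs can, however, be recovered one scale at a time.

**Lemma 3.1** *Given a hierarchy of height $j$, the tables $T_0^\tau,\dots,T_j^\tau$ can be computed from $T_0^{\tau-1},\dots,T_j^{\tau-1}$ with $O(n^2\log^3n)$ minima and sums.*

*Proof* Let $a_\tau=(x,y)$ and write $d:=d_{\tau-1}$. We first compute $d(y,v;h)$ for all $i\le j$, $v\in U_i$ and $h\le k_{i+1}$. For $i=0$ these values are in $T_0^{\tau-1}$. Suppose they are known for some $i<j$. For $h=k_{i+1}+1,\dots,k_{i+2}$ in turn, and all $v\in U_i$, we use

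$$d(y,v;h)=\min\Big\{d(y,v;h-1),\ \min_{w\in U_i,\ 1\le g\le k_{i+1}}\big[d(y,w;h-g)+d(w,v;g)\big]\Big\}. \tag{3}$$

Every finite term on the right is the length of a $y$-$v$ walk with at most $h$ arcs, which proves "$\le$". For the converse we may assume $d(y,v;h)<d(y,v;h-1)$. Take an efficient $y$-$v$ path with $h$ arcs. Replace the $k_i$ arcs that precede its last arc by an equivalent path containing some $w\in U_i$. Then $w$ is followed by $g$ arcs, where $1\le g\le k_i+1\le k_{i+1}$. The corresponding term of (3) is at most the length of the path.

Evaluating (3) takes $O(|U_i|^2k_{i+1}k_{i+2})=O(n^2\log^2n)$ operations. Since $U_{i+1}\subseteq U_i$, it gives the values required for $i+1$. The values $d(u,x;h)$ are computed symmetrically.

A simple path uses $a_\tau$ at most once. Hence, for $u,v\in U_i$ and $h\le k_{i+1}$,

$$d_\tau(u,v;h)=\min\Big\{d(u,v;h),\ \min_{0\le g<h}\big[d(u,x;g)+\ell_{a_\tau}+d(y,v;h-1-g)\big]\Big\}. \tag{4}$$

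This takes $O(|U_i|^2k_{i+1}^2)=O(n^2\log^2n)$ operations. There are $O(\log n)$ values of $i$. □

### 3.3 Choosing the Hubs

The hubs can be drawn at random. They can also be chosen greedily, in the spirit of [11], because the whole sequence of insertions is known in advance.

**Lemma 3.2** *From a hierarchy of height $j<I$, a $k_{j+1}$-hub set $S$ with $|S|\le\lceil 5(n/k_j)\ln n\rceil$ can be computed deterministically in $O(mn^2\log^3n)$ time.*

*Proof* Compute $T_j^\tau$ for all $\tau$ by Lemma 3.1. With each finite value, store a walk attaining it. The walk is represented as the empty walk, a single arc, or a pair of pointers to two nonempty stored walks. This costs constant time per operation, and a stored walk can be listed in time linear in its number of arcs.

Let $\mathcal Q$ consist of the stored walks of all entries of the tables $T_j^\tau$ with $k_j\le h\le k_{j+1}$ and $d_\tau(u,v;h)<d_\tau(u,v;h-1)$. These are efficient paths with more than $k_j$ nodes each. There are fewer than $n^5$ of them, and their total size is $O(m|U_j|^2k_{j+1}^2)=O(mn^2\log^2n)$.

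Build $S$ by repeatedly picking a node that lies on the largest number of paths of $\mathcal Q$ not yet hit. Each pick hits at least a fraction $k_j/n$ of those paths, which gives the bound on $|S|$. With one counter per node, the time is linear in the total size of $\mathcal Q$, plus $O(n)$ per pick.

Now consider an efficient path of $G_\tau$ with $3k_j$ arcs. Replace its first $k_j$ arcs and its last $k_j$ arcs by equivalent paths containing nodes $u\in U_j$ and $v\in U_j$, respectively. The resulting $u$-$v$ subpath is efficient and has between $k_j$ and $3k_j$ arcs. It is therefore equivalent to a member of $\mathcal Q$. Substituting that member gives an equivalent path that meets $S$. □

**Theorem 3.1** *For any number of distinct capacities:*

*(i) EC-ERA can be solved deterministically in $O(mn^2\log^4n)$ time;*

*(ii) EC-ERA can be solved with probability at least $1-n^{-3}$ in $O(mn^2\log^3n)$ time and $O(n^2\log^2n)$ space;*

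*(iii) for every $z$, there is a randomized circuit for $D_z$ with $O(mn^2\log^3n)$ gates.*

*Proof* For (i), start from $U_0=N$ and apply Lemma 3.2 for $j=0,\dots,I-1$. After obtaining a set $S_{j+1}$, add it to $U_0,\dots,U_j$ and put $U_{j+1}:=S_{j+1}\cup\{s,t\}$. For $i\ge1$ we always have $U_i\subseteq\{s,t\}\cup S_i\cup S_{i+1}\cup\cdots$. The bounds on $|S_i|$ decrease geometrically, so $|U_i|=O(n\log n/k_i)$ with an absolute constant. Finally, apply Lemma 3.1 for $\tau=1,\dots,m$, and then Proposition 2.1.

For (ii), draw a sequence of independent uniformly random nodes. For $i\ge1$, let $U_i$ consist of $s$, $t$ and the first $\lceil 8(n/k_i)\ln n\rceil$ draws. For each $\tau$, $u$, $v$ and $i$, fix one efficient $u$-$v$ path of $G_\tau$ with $k_i$ arcs, if there is any. There are at most $n^5$ such paths, and each misses its set $U_i$ with probability at most $n^{-8}$. Thus the sets form a hierarchy with probability at least $1-n^{-3}$. Only the current tables need to be kept, and they have $O(n^2\log^2n)$ entries.

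For (iii), note that once the sets are drawn, (2)–(4) are a fixed sequence of minima and sums. Whatever the sets are, each finite value produced by (3) or (4) is the length of a walk with the prescribed ends and hop bound. Hence the circuit never underestimates $D_z$. □

The deterministic version stores $\tilde O(mn^2)$ data. Its hubs depend on the lengths, so it is not a circuit in the sense of Sect. 2.2.

## 4 Lower Bounds

We now construct instances in which the computations for different capacities cannot be shared. Sects. 4.1 and 4.2 provide two general tools, and Sects. 4.3 and 4.4 apply them.

### 4.1 Timed Networks

A *timed network* consists of:

- an acyclic graph with terminals $s$, $t$ and integer weights $\omega_a$ of any sign;
- integers $\mu>H\ge1$, such that some $s$-$t$ path has exactly $H$ arcs;
- a set of *timed* arcs, each with a *level* $\lambda_a\in\{1,\dots,K\}$, such that all $s$-$t$ paths contain the same number $R\ge1$ of timed arcs.

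Let $\lambda(P)$ be the largest level on $P$, and define

$$\operatorname{val}(P):=\omega(P)+\mu\sum_{a\in P\text{ timed}}\big(\lambda(P)-\lambda_a\big).$$

The sum vanishes exactly when all timed arcs of $P$ have the same level. A similar preference for the most recent arcs is used in lower bounds for incremental shortest paths [8]. An $s$-$t$ path is *best* if it has exactly $H$ arcs and minimizes $\operatorname{val}$ among such paths.

**Lemma 4.1** *From a timed network one can compute, in linear time, data $c,\sigma,L,\rho,z$ on the same graph with at most $K$ distinct capacities, positive integer lengths $\ell^0$ and an integer $\kappa$, with the following property. The paths attaining $D_z(\ell^0)$ are exactly the best paths, and $D_z(\ell^0)$ is their value plus $\kappa$. All numbers are ratios of integers bounded by a polynomial in $n$, $K$, $\mu$ and $\max_a|\omega_a|$.*

*Proof* Let $\omega'_a:=\omega_a-\mu\lambda_a$ on timed arcs. On the other arcs let $\omega'_a:=\omega_a$ and $\lambda_a:=1$. With $M:=R\mu$ we have $\operatorname{val}(P)=\omega'(P)+M\lambda(P)$. Put $J:=HK$ and

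$$c_a:=\frac1{J+\lambda_a},\qquad \rho:=\frac1{J+K},\qquad L:=1,\qquad \sigma:=M-H,\qquad z:=\frac H{J+1}.$$

A path with at most $H$ arcs can be given the rate $c(P)$ within the budget. A path with more arcs costs at least $(H+1)/(J+K)>z$.

Let $B:=\sum_a|\omega'_a|$ and $\Lambda:=2B+MK+J+K+1$. Let $\varphi$ be a topological numbering of the nodes, and define

$$\ell^0_{uv}:=\omega'_{uv}-\Lambda+(\Lambda+B+1)\big(\varphi(v)-\varphi(u)\big)\ge1 .$$

Then $\ell^0(P)=\omega'(P)-\Lambda|P|+\psi$, where $\psi$ does not depend on $P$. With $\kappa:=MJ+\psi-\Lambda H$, the least delay of a path with $|P|\le H$ is

$$(M-H+|P|)(J+\lambda(P))+\ell^0(P)=\operatorname{val}(P)+\kappa+(H-|P|)\big(\Lambda-J-\lambda(P)\big).$$

The last term is zero if $|P|=H$. Otherwise it exceeds $2B+MK$, which bounds the difference between the values of any two paths. □

### 4.2 Cover-Free Families of Paths

A family $F$ of paths is *cover-free* if $P\subseteq P'\cup P''$, with $P,P',P''\in F$ viewed as arc sets, implies $P\in\{P',P''\}$. Schnorr [12] showed that monotone arithmetic circuits must treat the members of such a family one by one. The next lemma adapts his bound to our setting, by passing to a face as in [9, 13]. We include the proof.

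**Lemma 4.2** *Suppose that all entries of $\ell^0$ are positive, and that the family $F$ of paths attaining $D_z(\ell^0)$ is cover-free, with $|F|\ge3$. Then every randomized circuit for $D_z$ has at least $|F|/4$ gates.*

*Proof* Let $\chi_P$ be the incidence vector of $P$. The function $D_z$ is the minimum of affine functions $\langle\chi_P,\ell\rangle+b_P$, one for each usable path. Each gate of a circuit is likewise the minimum of *terms* $\langle x,\ell\rangle+b$ with $x\in\mathbb Z_{\ge0}^A$. A minimum gate unites the terms of its inputs, and a sum gate adds them in pairs.

For $P\in F$ let $\ell^P:=\ell^0+\eta(\mathbf 1-2\chi_P)$, with $\eta>0$ small. Then $P$ is the only optimal path in a neighborhood of $\ell^P$. By averaging, some circuit $\Phi$ of the distribution is exact at $\ell^P$ for at least half of the paths $P\in F$. For each such $P$, some term of $\Phi$ equals $D_z$ at $\ell^P$ and is at least $D_z$ around it. That term must be $\langle\chi_P,\ell\rangle+b_P$. In particular, $\Phi(\ell^0)=D_z(\ell^0)$.

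For a gate $\gamma$, let $X_\gamma$ be the set of vectors $x$ of its terms that are minimal at $\ell^0$. Let $X$ be this set at the output. Every $x\in X$ is a supergradient of $D_z$ at $\ell^0$, and so lies in the convex hull of $\{\chi_P:P\in F\}$. Being integer, it is one of these vectors. Thus $X\subseteq\{\chi_P:P\in F\}$ and $|X|\ge|F|/2>1$. Furthermore, for nonempty sets $Y$ and $Z$,

$$Y+Z\subseteq X\quad\Longrightarrow\quad |Y|=1\ \text{ or }\ |Z|=1. \tag{5}$$

Indeed, if $y\ne y'$ are in $Y$ and $w\ne w'$ are in $Z$, then the path $y+w$ is covered by the two other paths $y+w'$ and $y'+w$.

Delete every wire that enters a minimum gate from an input of strictly larger value at $\ell^0$. Then delete all gates that no longer lead to the output. Each remaining $X_\gamma$ is the union or the Minkowski sum of the sets at its remaining inputs, and variables and constants carry singletons. For each remaining gate there is therefore a vector $y_\gamma$ with $y_\gamma+X_\gamma\subseteq X$. Call $\gamma$ *large* if $|X_\gamma|>1$. In this case $y_\gamma$ is unique by (5).

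Given $x\in X$, descend from the output through large gates, maintaining $x-y_\gamma\in X_\gamma$.

- At a large sum gate $\gamma$, exactly one input $\gamma'$ is large, by (5). If the other input carries $\{w\}$, then $y_{\gamma'}=y_\gamma+w$, and we move to $\gamma'$.
- At a large minimum gate $\gamma$, choose an input $\gamma'$ with $x-y_\gamma\in X_{\gamma'}$. If it is large, then $y_{\gamma'}=y_\gamma$, and we move to it. Otherwise we stop.

The descent stops at a wire from some $\gamma'$ with $X_{\gamma'}=\{w\}$ into a large minimum gate $\gamma$. This wire determines $x=y_\gamma+w$. Hence $|X|$ is at most twice the number of gates. □

### 4.3 Up to $n$ Capacities

We need about $Knm$ cover-free best paths in a graph with only $m$ arcs. Each path will consist of three segments, whose hop counts have a fixed sum and whose starting points are values of one polynomial. The densities that arise are those of the sparse cycle constructions in [14].

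Fix an integer $\nu\ge1$, a prime $p\ge3\nu$, and $3\nu$ distinct elements $\theta_{j,e}\in\mathbb F_p$, where $j=1,2,3$ and $e=1,\dots,\nu$. For a polynomial $f$ over $\mathbb F_p$ of degree at most $\nu$, and for $x\in\mathbb F_p^\nu$, let

$$y^j(f):=\big(f(\theta_{j,1}),\dots,f(\theta_{j,\nu})\big),\qquad \pi_j(x):=\sum_{e=1}^{\nu}x_e\,\big(1,\theta_{j,e},\dots,\theta_{j,e}^{\nu-1}\big).$$

Any $\nu$ of these $3\nu$ Vandermonde vectors are linearly independent, so each $\pi_j$ is a bijection. Read the entries of $\pi_j(x)$ as integers in $\{0,\dots,p-1\}$, and put

$$h_j(x):=\sum_{e=1}^\nu\pi_j(x)_e\,(3p)^{e-1}.$$

*Segment* $j$ has layers $0,\dots,\nu$, each a copy of $\mathbb F_p^\nu$. A node of layer $e-1$ has an arc to every node of layer $e$ that agrees with it outside coordinate $e$. There is exactly one path from an *input* $y$ in layer $0$ to a node $x$ in layer $\nu$, and

$$\text{its } e\text{-th arc determines } (x_1,\dots,x_e) \text{ and } (y_e,\dots,y_\nu). \tag{6}$$

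The segment also contains a directed line with $(3p)^\nu$ nodes, whose last node is the *end* of the segment. Each node $x$ of layer $\nu$ has an arc to the node of the line at distance $h_j(x)$ from the end.

Let $K\le p^\nu$, choose a set $T\subseteq\mathbb F_p^\nu$ of size $K$, and identify it with the set of levels. The network is assembled as follows.

1. Reverse all arcs of segment 1, and let its end be $s$.
2. For each $f$ with $y^3(f)\in T$, add a timed arc of level $y^3(f)$ from input $y^1(f)$ of segment 1 to input $y^2(f)$ of segment 2. These arcs are distinct, because $2\nu\ge\nu+1$ values determine $f$.
3. For each $y\in T$, add a timed arc of level $y$ from the end of segment 2 to input $y$ of segment 3. Let the end of segment 3 be $t$.

All weights are zero, $R=2$, $\mu:=H+1$, and

$$H:=3(\nu+1)+2+\sum_{e=1}^\nu(p-1)(3p)^{e-1}.$$

**Theorem 4.1** *Fix an integer $\nu\ge1$. For infinitely many $n$ and every $K\ge1$, there is an acyclic instance with $n$ nodes, $m=\Theta(n^{1+1/\nu})$ arcs and at most $K$ distinct capacities, and a budget $z$, such that every randomized circuit for $D_z$ has $\Omega(nm\min\{K,n\})$ gates. The constants depend only on $\nu$.*

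*Proof* The network has $n=\Theta(p^\nu)$ nodes and $m=\Theta(p^{\nu+1})$ arcs, so we may assume $K\le p^\nu$. A path has value zero exactly when its two timed arcs have the same level. It is then described by a polynomial $f$ and by its nodes $x^1,x^2,x^3$ in the three layers numbered $\nu$, and it passes through input $y^j(f)$ of segment $j$.

Such a path has $3(\nu+1)+2+\sum_jh_j(x^j)$ arcs. No carries occur in base $3p$. Hence the path is best exactly when, as integers,

$$\pi_1(x^1)_e+\pi_2(x^2)_e+\pi_3(x^3)_e=p-1\qquad(e=1,\dots,\nu). \tag{7}$$

There are $Kp$ choices of $f$, and (7) has $(p(p+1)/2)^\nu$ solutions. Thus there are $\Omega(Kp^{2\nu+1})=\Omega(Knm)$ best paths. By Lemmas 4.1 and 4.2, it remains to show that they are cover-free.

Let $P\subseteq\hat P\cup\tilde P$ be best paths, with parameters $(f,x^j)$, $(\hat f,\hat x^j)$ and $(\tilde f,\tilde x^j)$. By symmetry, assume that the first timed arc of $P$ lies on $\hat P$, so that $\hat f=f$. Suppose $\hat P\ne P$. Let $b_j\in\{0,\dots,\nu\}$ be the number of leading coordinates on which $\hat x^j$ and $x^j$ agree.

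By (7), $\sum_j\pi_j(\hat x^j-x^j)=0$ over $\mathbb F_p$. This is a nontrivial linear relation among the Vandermonde vectors, so it has at least $\nu+1$ nonzero coefficients. Consequently

$$(\nu-b_1)+(\nu-b_2)+(\nu-b_3)\ge\nu+1, \tag{8}$$

and in particular $b_j<\nu$ for at least two indices $j$.

Consider such an index $j$. By (6), the arcs of $P$ numbered $b_j+1,\dots,\nu$ in segment $j$ are not on $\hat P$, so they are on $\tilde P$. The last of them gives $\tilde x^j=x^j$. The first gives $\tilde f(\theta_{j,e})=f(\theta_{j,e})$ for all $e>b_j$.

By (8), the polynomial $\tilde f-f$ has at least $\nu+1$ roots, whence $\tilde f=f$. Also, $\tilde x^j=x^j$ holds for two indices, and therefore for the third by (7). Thus $\tilde P=P$. □

Together with repeated Bellman-Ford and Theorem 3.1(iii), this determines the worst-case size of randomized circuits at these densities: it is $nm\min\{K,n\}$, up to a factor $O(\log^3n)$.

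The sparse case follows by taking $K=p^\nu$ and adding isolated nodes until $n=m$. This gives instances that need $\Omega(n^{3-2/(\nu+1)})$ gates. Hence, for circuits, the exponent 3 cannot be lowered on sparse graphs either.

### 4.4 General Densities and Unrestricted Algorithms

Our second construction encodes weighted cliques. Let $1\le q,K\le p$ be integers, with $p\ge2$. Consider a complete 5-partite graph with integer edge weights $w(\cdot,\cdot)\in[0,W]$. Three of its parts, $V_1,V_2,V_3$, are copies of $\{0,\dots,p-1\}$. The nodes of the fourth part are denoted by $g\in\{0,\dots,q-1\}$, and those of the fifth by $\lambda\in\{1,\dots,K\}$.

The level of a path will store $\lambda$. Its hop count will store the node of $V_1$, as in [6], together with $g$. Four copies of $g$ are kept equal by a single hop equation, through the convexity argument of Behrend [15].

Let $H:=3pq+12$ and $\mu:=H+10W+1$. Weights not specified below are zero. For $j=1,2,3$, *block* $j$ has four layers indexed by $V_j$. The nodes of the first layer are its *entries*, and those of the fourth are its *exits*.

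- For all $v$ and $\lambda$, a timed arc of level $\lambda$ and weight $w(v,\lambda)$ joins entry $v$ to node $v+\lambda \pmod p$ of the second layer.
- For all $u$ and $\lambda$, a timed arc of level $\lambda$ joins node $u$ of the second layer to node $u-\lambda\pmod p$ of the third.
- A line of $q-1$ arcs starts at each node $v$ of the third layer. Its node at position $g$, counting from 0, has an arc of weight $w(v,g)+\mu g^2$ to exit $v$.

The blocks are connected as follows.

1. A line of $3q(p-1)$ arcs starts at $s$. Its node at position $3qv$ has an arc to entry $v$ of block 1.
2. For $j=1,2$, each exit $v$ of block $j$ has an arc of weight $w(v,v')$ to each entry $v'$ of block $j+1$.
3. A second line has $3q(p-1)+3(q-1)$ arcs. For each $v'\in V_1$, each exit $v$ of block 3 has an arc of weight $w(v,v')$ to its node at position $3qv'$.
4. For all $g$ and $\lambda$, the node at position $3q(p-1)+3(q-1-g)$ of the second line has a timed arc to a node $o_\lambda$, of level $\lambda$ and weight $w(g,\lambda)-3\mu g^2$. Each $o_\lambda$ has an arc to $t$.

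This is a timed network with $R=7$, with $\Theta(pq)$ nodes and $\Theta(p^2)$ arcs.

**Lemma 4.3** *The value of a best path is the minimum weight of a 5-clique. If $w\equiv0$, there are $p^3qK$ best paths, and they are cover-free.*

*Proof* Suppose that a path enters block 1 at $v_1$ and the second line at position $3qv'$. Suppose it uses the positions $g_1,g_2,g_3$ in the three blocks, and the value $g_0$ in step 4. Its number of arcs is

$$H+3q(v_1-v')+(g_1+g_2+g_3-3g_0).$$

The last bracket is smaller than $3q$ in absolute value. So the path has $H$ arcs exactly when $v'=v_1$ and $g_1+g_2+g_3=3g_0$. In that case $\sum_{j=1}^3g_j^2-3g_0^2=\sum_{j=1}^3(g_j-g_0)^2$. The value of the path is then a sum of ten weights $w$ plus

$$\mu\Big(\sum_{j=1}^3(g_j-g_0)^2+\sum_{a\in P\text{ timed}}\big(\lambda(P)-\lambda_a\big)\Big).$$

This term is either zero or larger than $10W$. It is zero exactly when all $g_j$ coincide and all timed arcs have the same level. Each block is then left at the index at which it was entered. The paths for which the term is zero correspond one-to-one to the cliques $(v_1,v_2,v_3,g,\lambda)$, and their value is the weight of the clique.

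If $w\equiv0$, all these paths are best. For any two of the five coordinates, such a path has an arc that determines both, namely the arc carrying their weight. Suppose $P'$ differs from $P$ in one coordinate, and $P''$ differs from $P$ in the same or another coordinate. An arc of $P$ that determines these coordinates lies on neither $P'$ nor $P''$. □

**Theorem 4.2** *Fix $1\le\alpha\le2$.*

*(i) For infinitely many $n$ and every $K\ge1$, there is an acyclic instance with $n$ nodes, $m=\Theta(n^\alpha)$ arcs and at most $K$ distinct capacities, and a budget $z$, such that every randomized circuit for $D_z$ has $\Omega(nm\min\{K,\sqrt m\})$ gates.*

*(ii) Let $0\le\beta\le\alpha/2$ and $0<\varepsilon\le1$. Suppose that EC-ERA can be solved in $O(n^{1+\alpha+\beta-\varepsilon})$ time on acyclic instances with $m\le n^\alpha$ and $K\le n^\beta$, whose data are ratios of polynomially bounded integers. Then a minimum-weight 5-clique in a graph with $p$ nodes and polynomially bounded integer edge weights can be found in $O(p^{5-\varepsilon}\log p)$ time.*

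*Proof* Take $q:=\lceil p^{2/\alpha-1}\rceil\le p$, and add isolated nodes so that $n=\Theta(p^{2/\alpha})$ does not depend on $K$. For $K\le p$ we have $p^3qK=\Theta(Knm)$. Since $p=\Theta(\sqrt m)$, part (i) follows from Lemmas 4.1–4.3.

For (ii), take five copies of the node set. Give a large weight to nonadjacent pairs, including copies of the same node, and shift all weights to make them nonnegative. Let $K:=\lfloor p^{2\beta/\alpha}\rfloor\le p$. Cover the fourth part by groups of size $q$ and the fifth by groups of size $K$. This gives $O(p^2/(qK))$ instances of the above form.

Choose the constant in $n=\Theta(p^{2/\alpha})$ so that $n\ge p^{2/\alpha}$ and $m\le n^\alpha$; then $K\le n^\beta$. By Lemmas 4.1 and 4.3, each instance reduces to computing the integer $D_z(\ell^0)$. Binary search on $\delta$ does so with $O(\log p)$ calls to the assumed algorithm. Each call takes $O(p^3qK/n^\varepsilon)=O(p^{3-\varepsilon}qK)$ time, which also covers the construction. The total is $O(p^{5-\varepsilon}\log p)$. An optimal solution returned for the best instance at $\delta=D_z(\ell^0)$ is a best path, and so identifies the clique. □

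Part (ii) is a reduction and assumes no hypothesis. For $\alpha=2$ and $\beta=1$, it shows that any algorithm with running time $O(n^{4-\varepsilon})$ would beat exhaustive search for Minimum-Weight 5-Clique by a polynomial factor.

## 5 Conclusions

With equal rates and identical costs, one Bellman-Ford computation per capacity is unnecessary once the number of capacities exceeds $n$ by a polylogarithmic factor: $\tilde O(mn^2)$ time always suffices. For randomized $(\min,+)$ circuits, the resulting bound $nm\min\{K,n\}$ is optimal up to logarithmic factors when $m=\Theta(n^{1+1/\nu})$. It is also optimal at every density $m=\Theta(n^\alpha)$ when $K\le\sqrt m$. This is consistent with the slowdown on loaded sparse networks reported in [1], although our bounds concern the worst case.

Three points remain open. For $K>\sqrt m$, our circuit bounds do not match at densities strictly between two consecutive values $n^{1+1/\nu}$. For unrestricted algorithms we only have a reduction, which leaves a gap between $nm^{3/2}$ and $mn^2$ on graphs that are not dense. Finally, we have not tested the new algorithm, and its logarithmic factors are likely to outweigh the gain on networks as sparse as those of [1].
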